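\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,latexsym}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\KM}{\mathit{KM}}
\newcommand{\TTT}{\mathcal{T}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Universal probability-free prediction\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine when universal prediction of individual sequences can be carried out efficiently.
  Call a predictor universal if it runs in time polynomial in $t$
  and its logarithmic loss on every sequence
  is at most the $t$-time-bounded \emph{a priori} complexity of that sequence plus $O(\log t)$.
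  Such a predictor exists if and only if some polynomial-time test
  passes all quickly compressible strings and rejects half of all strings.
  In Popper's language, efficient induction is equivalent to efficient falsification.
  As a consequence, we characterize when every polynomial-time samplable distribution
  is dominated by a polynomial-time computable one;
  in particular, this is the case if NP is easy on average.
\end{abstract}

\section{Introduction}

A binary sequence is disclosed one bit at a time,
and before each bit we have to announce probabilities for its two values.
Nothing is assumed about the origin of the sequence.
If computation is free, the problem has a classical solution
\cite{Solomonoff:1964,Zvonkin/Levin:1970}:
the mixture of all programs suffers, on every sequence,
a logarithmic loss not exceeding the length of the shortest program for that sequence.
Keeping only the programs that run for $t$ steps makes the mixture computable,
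but evaluating it directly takes time exponential in $t$.
We ask when the same guarantee can be achieved in time polynomial in $t$.
Vovk and Pavlovic \cite{Vovk/Pavlovic:2017},
who built a probability-free theory of universal prediction around Popper's notion of falsifiability,
name computation time as the first thing left out of their theory.
It turns out that falsifiability, in a polynomial-time form, is exactly the condition required.

Finite binary sequences will be called \emph{strings}.
The length of a string $\sigma$ is $|\sigma|$, the empty string is $\Box$,
and $uv$ is the concatenation of $u$ and $v$.
We write $u\sqsubseteq v$ when $v$ begins with $u$.
Binary and natural logarithms are $\log$ and $\ln$.
The time parameter $t$ is always an integer satisfying $t\ge2$,
and $1^t$ is its unary representation.

\subsection*{What this paper contains}

Universal predictors are defined in Section~\ref{sec:predictors}
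and falsifiers in Section~\ref{sec:falsifiers}.
The latter section states our main result, Theorem~\ref{thm:main},
which says that either both exist or neither does,
and compares it with earlier work.
The proof is self-contained and has three parts:
\begin{itemize}
\item
  a falsifier gives scores to blocks of data,
  with a logarithmic error for each block (Section~\ref{sec:scores});
\item
  a random walk can sum the weights in a tree,
  provided no vertex is much lighter than its subtree (Section~\ref{sec:trees});
\item
  the scores can be made to satisfy this proviso by starting new blocks whenever it is in danger,
  and each such restart gains enough to pay for the errors of the new blocks (Section~\ref{sec:construction}).
\end{itemize}
The first two parts adapt known techniques; the new idea is in the third.

The remaining sections draw consequences.
Section~\ref{sec:mistakes} gives polynomial-time versions of the halving bound and of Solomonoff's convergence theorem.
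Section~\ref{sec:deterministic} treats deterministic predictors
and the relation between samplable and computable distributions.
Section~\ref{sec:objects} returns to the setting of \cite{Vovk/Pavlovic:2017},
in which the bits to be predicted are the labels of objects.

\section{Universal predictors}
\label{sec:predictors}

We consider Turing machines with a one-way input tape, a one-way output tape, and several work tapes;
at each step a machine reads at most one input bit and prints at most one output bit.
Fix such a machine $U$ that is efficiently universal:
for every machine $D$ there is a string $p_D$ after reading which $U$ imitates $D$ with polynomial slowdown.

The \emph{time-bounded complexity} $K^t(\sigma)$ is the length of the shortest $p$
such that $U$, reading only $p$, prints $\sigma$ and halts within $t$ steps
($\infty$ if there is no such $p$).
Let $M^t(\sigma)$ be the probability that the output printed by $U$ in $t$ steps begins with $\sigma$
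when the input consists of independent fair bits.
The \emph{time-bounded a priori complexity} is
\[
  \KM^t(\sigma):=-\log M^t(\sigma)\le K^t(\sigma).
\]

A \emph{predictor} is an algorithm $P$ that receives $1^t$,
a \emph{seed} $\rho$ of length polynomial in $t$,
and a string $\sigma$ with $|\sigma|<t$.
In time polynomial in $t$ it outputs nonnegative rational numbers
$P_t(0\mid\sigma)$ and $P_t(1\mid\sigma)$ summing to $1$;
the seed is omitted from our notation.
The predictor is \emph{deterministic} if the seed is empty.
For $\sigma=y_1\ldots y_n$ with $n\le t$ set
\[
  P_t(\sigma):=\prod_{i=1}^n P_t(y_i\mid y_1\ldots y_{i-1}),
  \qquad
  \Loss_t(\sigma):=-\log P_t(\sigma).
\]
We call $P$ \emph{universal} if there is a constant $c$ such that, for every $t$,
a uniformly random seed satisfies, with probability at least $1-2^{-t}$,
\begin{equation}\label{eq:universal}
  \Loss_t(\sigma)\le\KM^t(\sigma)+c\log t
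  \qquad\text{for all $\sigma$ with $|\sigma|\le t$}.
\end{equation}
Seeds satisfying \eqref{eq:universal} will be called \emph{good}.
A good seed works for all sequences at once,
including those chosen by an opponent who knows the seed and has unlimited computing power.

\begin{remark}
  Every predictor does badly on the sequence that always takes the bit it considers less likely.
  This does not rule out \eqref{eq:universal},
  since the predictor may run for more than $t$ steps,
  so that $U$ need not be able to produce that sequence in time from a short program.
\end{remark}

\section{Falsifiers}
\label{sec:falsifiers}

Consider the hypothesis that a given string has a short and fast description.
To be falsifiable in practice,
this hypothesis should come with an efficient test
that is unlikely to reject it when it is true but does reject it for many strings.
Formally, a \emph{falsifier} is a randomized polynomial-time algorithm $T$
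for which there is a constant $a$ such that, for all $t$ and all $N\le t$:
\begin{enumerate}
\item[(F1)]
  if $\xi\in\{0,1\}^N$ and $K^t(\xi)\le N-a\log t$,
  then $T(\xi,1^t)$ rejects with probability at most $1/4$;
\item[(F2)]
  if $\xi$ is drawn uniformly from $\{0,1\}^N$,
  then $T(\xi,1^t)$ rejects with probability at least $1/2$.
\end{enumerate}
A falsifier sees the whole string, outputs a single bit, and is not asked to find any descriptions.

\begin{remark}\label{rem:status}
  Falsifiers are the counterpart for $K^t$ of the natural properties of Razborov and Rudich \cite{Razborov/Rudich:1997};
  Hirahara \cite{Hirahara:2018} connected them with the worst-case approximation of $K^t$.
  They do not exist if there are one-way functions,
  since a falsifier would break the pseudorandom generators of \cite{Hastad/etal:1999}.
  They do exist if NP is easy on average,
  in the sense $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ (see \cite{Bogdanov/Trevisan:2006}).
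  Indeed, take an errorless algorithm for the NP question ``is $K^t(\xi)\le|\xi|-3$?''
  that gives up on at most a quarter of the strings of each length,
  and reject when it answers ``no''.
  The answer is ``yes'' for less than a quarter of the strings,
  and so we obtain a falsifier with $a=3$.
\end{remark}

Our main result says that being able to falsify is enough for being able to predict.

\begin{theorem}\label{thm:main}
  A universal predictor exists if and only if a falsifier exists.
\end{theorem}

\begin{proof}[Proof of the ``only if'' part]
  Given $\xi\in\{0,1\}^N$ and $1^t$, draw a seed and reject if $P_t(\xi)<2^{1-N}$.
  For any seed, $P_t$ sums to $1$ over $\{0,1\}^N$, and so at least half of the strings are rejected.
  If $K^t(\xi)\le N-(c+1)\log t$ and the seed is good,
  then $\Loss_t(\xi)\le N-1$, and $\xi$ is not rejected.
  The seed is good with probability at least $3/4$.
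\end{proof}

The ``if'' part occupies Sections~\ref{sec:scores}--\ref{sec:construction}.

\begin{remark}\label{rem:earlier}
  If $\mathrm{NP}\subseteq\mathrm{BPP}$,
  a universal predictor can be obtained from approximate counting \cite{Stockmeyer:1985}.
  If we only assume that there are no one-way functions,
  the universal extrapolation of Impagliazzo and Levin \cite{Impagliazzo/Levin:1990},
  developed in \cite{Hirahara/Nanashima:2023},
  predicts well outside an exceptional set of small probability;
  that set may contain sequences of low complexity.
  Worst-case learning algorithms have been derived
  from natural properties in \cite{Carmosino/etal:2016} (with membership queries)
  and from $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ in \cite{Hirahara/Nanashima:2021}
  (with IID examples from a samplable distribution).
  For some much weaker notions of complexity,
  efficient predictors exist unconditionally \cite{Kosoy:2026}.

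  The closest work that we know is by Hirahara and Nanashima \cite{Hirahara/Nanashima:2025}.
  Assuming that $K^t$ is easy on average,
  they extrapolate in polynomial time the output of any unknown efficient randomized source.
  Their guarantee is statistical, as it refers to data drawn from the source.
  The inequality \eqref{eq:universal} holds for each individual sequence,
  has coefficient $1$ in front of the complexity,
  and loses a single logarithmic term over the whole sequence.
  A statistical guarantee follows from it by taking expectations (Corollary~\ref{cor:Solomonoff}),
  and the pointwise form is what we need in Sections~\ref{sec:deterministic} and~\ref{sec:objects}.
\end{remark}

\section{Scores of blocks}
\label{sec:scores}

Our predictor will use its seed only to estimate acceptance probabilities of circuits.
An \emph{$s$-sample} is a nonempty list of strings of length $s$ such that,
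for every Boolean circuit with at most $s$ inputs and at most $s$ gates,
the fraction of the list accepted by the circuit
is within $1/s$ of its probability of accepting a uniformly random input.
(A circuit with fewer than $s$ inputs reads the initial bits of each string.)
There are $2^{O(s\log s)}$ such circuits.
By Hoeffding's inequality,
a list of $O(s^4)$ independent uniformly random strings
is therefore an $s$-sample with probability at least $1-2^{-s}$.

Fix $t$.
A \emph{block} is a nonempty string.
A \emph{history} is a possibly empty sequence $H=(u_1,\ldots,u_m)$ of blocks
whose total length, denoted $\|H\|$, is at most $t$; in particular, $m\le t$.
A block $u$ is \emph{admissible} for $H$ if $\|H\|+|u|\le t$,
and then $(H,u)$ is the history obtained by appending $u$.

\begin{lemma}\label{lem:scores}
  Suppose that a falsifier exists.
  There are a constant $c_1\in\mathbb{N}$, integer polynomials $s_1(t)$ and $W=W(t)$,
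  and a deterministic polynomial-time algorithm with the following property.
  Given $1^t$ and an $s_1(t)$-sample,
  it computes, for each history $H$ and each block $u$ admissible for $H$,
  a \emph{score} $k_H(u)\in\{0,\ldots,t+1\}$.
  For every history $H$,
  \begin{equation}\label{eq:Kraft}
    \sum_{u\text{ admissible for }H}2^{-k_H(u)}\le W,
  \end{equation}
  and for every history $(u_1,\ldots,u_m)$,
  \begin{equation}\label{eq:chain}
    \sum_{j=1}^m k_{(u_1,\ldots,u_{j-1})}(u_j)
    \le
    \KM^t(u_1\ldots u_m)+c_1(m+1)\log t.
  \end{equation}
\end{lemma}

Informally, the score of a block is the number of bits
that can be hashed out of it without the falsifier noticing.
The lemma is a version of the chain rule for time-bounded complexity,
for which see Hirahara and Nanashima \cite{Hirahara/Nanashima:2025}
and Kabanets and Kolokolova \cite{Kabanets/Kolokolova:2025};
the case of two blocks goes back to \cite{Goldberg/Kabanets:2022,Hirahara:2022}.
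The use of a random map to turn probability into description length follows \cite{Lu/etal:2022}.
We give a complete proof of the version that we need.

\begin{proof}
  Let $A$ be a uniformly random $(t+1)\times(t+1)$ matrix over $\mathbb{F}_2$.
  For a block $u$ of length at most $t$ and $0\le k\le t+1$,
  let $h_k(u)$ be the first $k$ bits of the product of $A$ and the vector $u10^{t-|u|}$.
  Different blocks give different vectors, and so
  \begin{equation}\label{eq:collision}
    \Prob\{h_k(u)=h_k(u')\}=2^{-k}
    \qquad(u\ne u').
  \end{equation}
  Independently, let $G:\mathbb{F}_2^{t+4}\to\mathbb{F}_2^t$ be a uniformly random affine map,
  written down as its $t(t+5)$ coefficients.

  Consider a list $\Lambda=((u_1,k_1),\ldots,(u_m,k_m))$,
  where $(u_1,\ldots,u_m)$ is a history and $0\le k_j\le t+1$.
  Define the random string
  \[
    \xi(\Lambda):=\bigl(G,A,h_{k_1}(u_1),\ldots,h_{k_m}(u_m),Z\bigr),
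  \]
  where $Z$ consists of $t(t+1)-\sum_j k_j$ further independent fair bits.
  Its length $N$ depends only on $t$.

  \emph{A description of $\xi(\Lambda)$.}
  Set $\sigma:=u_1\ldots u_m$ and suppose $M^t(\sigma)>0$.
  Then $M^t(\sigma)\ge2^{-t}$, and so $\ell:=\lceil\KM^t(\sigma)\rceil+4\le t+4$.
  Call $v\in\{0,1\}^{\ell}$ a \emph{witness}
  if the output printed by $U$ in $t$ steps on the input $G(v0^{t+4-\ell})$ begins with $\sigma$.
  The values of $G$ are uniformly distributed and pairwise independent.
  Hence the number of witnesses has mean $2^{\ell}M^t(\sigma)\ge16$ and variance at most its mean.
  By Chebyshev's inequality, a witness exists with probability at least $15/16$.

  When a witness exists, $\xi(\Lambda)$ can be computed from
  the numbers $t$, $m$, $\ell$, $|u_j|$, $k_j$, the witness, and $G,A,Z$:
  run $U$, cut its output into the blocks, and hash them.
  So there are a constant $c_0$ and a polynomial $\tau=\tau(t)\ge N$, both depending only on $U$,
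  such that, with probability at least $15/16$,
  \begin{equation}\label{eq:description}
    K^{\tau}(\xi(\Lambda))
    \le
    N-\sum_{j=1}^m k_j+\KM^t(\sigma)+c_0(m+1)\log t.
  \end{equation}

  \emph{Definition of the scores.}
  Let $q(\Lambda)$ be the probability that the falsifier rejects $(\xi(\Lambda),1^{\tau})$,
  and set $\eta:=1/(40t)$.
  The number $q(\Lambda)$ is the acceptance probability of a circuit
  that can be constructed from $\Lambda$ in time polynomial in $t$.
  For a sufficiently large polynomial $s_1$,
  the sample therefore gives an estimate $\tilde q(\Lambda)$ within $\eta$ of $q(\Lambda)$.

  The scores are defined by induction on the number of blocks in $H$.
  Let $\Lambda_H$ be the list of the blocks of $H$,
  each paired with its score given the preceding blocks.
  Let $k_H(u)$ be the largest $k\in\{0,\ldots,t+1\}$ such that
  \[
    \tilde q(\Lambda_H,(u,k))\ge\tilde q(\Lambda_H)-3\eta.
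  \]
  The value $k=0$ qualifies, since $q(\Lambda_H,(u,0))=q(\Lambda_H)$.
  Going through the blocks in order, we compute the scores in polynomial time.

  \emph{Proof of \eqref{eq:chain}.}
  Let $H=(u_1,\ldots,u_m)$; we may assume that $M^t(u_1\ldots u_m)>0$.
  For the empty list, $\xi$ is uniformly distributed, and so $q\ge1/2$ by (F2).
  Appending a block with its score decreases $q$ by at most $5\eta$.
  Therefore,
  \[
    q(\Lambda_H)\ge\frac12-5\eta t=\frac38.
  \]
  If the sum of the scores were at least
  $\KM^t(u_1\ldots u_m)+c_0(m+1)\log t+a\log\tau$,
  then \eqref{eq:description} and (F1) would give $q(\Lambda_H)\le1/4+1/16<3/8$.
  Since $\log\tau=O(\log t)$, this proves \eqref{eq:chain}.

  \emph{Proof of \eqref{eq:Kraft}.}
  Fix $H$ and $k\in\{1,\ldots,t+1\}$,
  and suppose that the set $B$ of admissible blocks with score $k-1$ is nonempty.
  For each $u\in B$ the value $k$ does not qualify, and so
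  \begin{equation}\label{eq:noticed}
    q(\Lambda_H,(u,k))<q(\Lambda_H)-\eta.
  \end{equation}
  For $w\in\{0,1\}^k$, let $\pi_A(w)$ be the fraction of $u\in B$ with $h_k(u)=w$.
  Let $\phi(A,w)\in[0,1]$ be the conditional probability that $\xi(\Lambda_H)$ is rejected,
  given $A$ and given that $Z$ begins with $w$.
  (Here $|Z|\ge t+1$, because $H$ has at most $t-1$ blocks.)
  Averaging \eqref{eq:noticed} over $u\in B$ and applying the Cauchy--Schwarz inequality, we get
  \[
    \eta
    <
    \Expect\sum_w\bigl(2^{-k}-\pi_A(w)\bigr)\phi(A,w)
    \le
    \Bigl(2^k\Expect\sum_w\bigl(\pi_A(w)-2^{-k}\bigr)^2\Bigr)^{1/2}
    \le
    \Bigl(\frac{2^k}{|B|}\Bigr)^{1/2}.
  \]
  The last step uses $\Expect\sum_w\pi_A(w)^2\le1/|B|+2^{-k}$, which follows from \eqref{eq:collision}.
  Thus $B$ contributes at most $2/\eta^2$ to the sum in \eqref{eq:Kraft}.
  The blocks with score $t+1$ contribute at most $1$, as there are fewer than $2^{t+1}$ admissible blocks.
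  We can take $W:=2(t+1)/\eta^2+1$.
\end{proof}

Lemma~\ref{lem:scores} does not yet give a universal predictor.
If the blocks have length $O(\log t)$, we can normalize the numbers $2^{-k_H(u)}$ by exhaustive search,
but the error term in \eqref{eq:chain} is then linear in the length of the data.
If the blocks are long, the error term is small,
but predicting one bit requires summing over exponentially many continuations.

\section{Weighted trees}
\label{sec:trees}

This section describes a case in which such sums can be evaluated.
A \emph{tree} is a nonempty set $\TTT$ of strings of length at most $t$ that is closed under taking prefixes.
Suppose that each $u\in\TTT$ has a positive rational weight $f(u)$, and let
\[
  V(u):=\sum_{v\in\TTT:\,u\sqsubseteq v}f(v)
\]
be the weight of the subtree rooted at $u$.
For $R\in\mathbb{N}$, the weighted tree is \emph{$R$-bounded} if $V(u)\le Rf(u)$ for all $u\in\TTT$.
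A circuit \emph{represents} it if, given a string $u$ of length at most $t$,
it outputs the fraction $f(u)$ when $u\in\TTT$ and $0$ otherwise.

\begin{lemma}\label{lem:tree}
  There are a polynomial $s'=s'(s,t,R)$ and a deterministic polynomial-time algorithm
  that, given $1^t$, $1^R$, a circuit of size $s$ representing an $R$-bounded tree,
  an $s'$-sample, and $u\in\TTT$,
  computes a rational number $\tilde V(u)$ such that
  \[
    \bigl|\tilde V(u)-V(u)\bigr|\le\frac{V(u)}{4t}.
  \]
\end{lemma}

This is a form of the theorem of Sinclair and Jerrum \cite{Sinclair/Jerrum:1989}
that counting to within a polynomial factor in a self-reducible problem can be made accurate.
We use their random walk; for our purpose it suffices to look at its hitting times.

\begin{proof}
  Attach an extra vertex to the tree as the parent of $\Box$.
  For $v\in\TTT$ set $S(v):=f(v)+\sum_w f(w)$,
  where $w$, here and below, ranges over the children of $v$ in $\TTT$.
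  The walk moves from $v$ to its parent with probability $f(v)/S(v)$
  and to a child $w$ with probability $f(w)/S(v)$.
  Let $e(v)$ be the expected time taken by the walk started at $v$ to reach the parent of $v$;
  it is finite since the tree is finite and the weights are positive.
  Conditioning on the first step gives
  \[
    e(v)=1+\sum_w\frac{f(w)}{S(v)}\bigl(e(w)+e(v)\bigr),
  \]
  which can be rewritten as $f(v)(1+e(v))=2f(v)+\sum_w f(w)(1+e(w))$.
  By induction from the leaves,
  \begin{equation}\label{eq:hitting}
    V(v)=f(v)\,\frac{1+e(v)}{2}.
  \end{equation}
  In particular, $1\le e(v)<2R$ for all $v\in\TTT$.

  Start the walk at $u$, and let $\Theta$ be the time at which it reaches the parent of $u$.
  From any vertex in the subtree of $u$, the expected remaining time is at most $D:=2R(t+1)$.
  By Markov's inequality and the Markov property, $\Prob\{\Theta>2Dj\}\le2^{-j}$ for all $j\in\mathbb{N}$.
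  With $j:=\lceil\log(8tD)\rceil$ and $I:=2Dj$ we obtain
  \[
    0\le e(u)-\sum_{i=0}^{I-1}\Prob\{\Theta>i\}\le2^{-j}D\le\frac{1}{8t}.
  \]
  Each of the $I$ probabilities in the sum is within $1/(8tI)$
  of the acceptance probability of a circuit of size polynomial in $s,t,R$,
  which simulates the walk with the transition probabilities rounded to $O(\log(tI))$ binary places.
  For a sufficiently large polynomial $s'$,
  the sample estimates that acceptance probability to within $1/(8tI)$.
  Altogether we obtain an estimate of $e(u)$ with error at most $3/(8t)$.
  Substitute it into \eqref{eq:hitting}.
  Since $1+e(u)\ge2$, the relative error is at most $1/(4t)$.
\end{proof}

\section{Construction of a universal predictor}
\label{sec:construction}

We would like to apply Lemma~\ref{lem:tree} to the weights $2^{-k_H(u)}$.
The obstacle is that a subtree may be much heavier than its root $u$.
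By \eqref{eq:Kraft} for the history $(H,u)$,
this can only happen if, for some $v$,
the score $k_H(uv)$ is much smaller than $k_H(u)+k_{(H,u)}(v)$.
But this discrepancy is to our advantage.
Cutting $uv$ into two blocks increases the left-hand side of \eqref{eq:chain},
and if the discrepancy is large enough, the increase exceeds the cost of the extra blocks.
So we cut the tree off at such strings $uv$,
and if the data reach one of them, we record the two blocks and start again.

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{thm:main}]
  Fix $t$ and an $s_1(t)$-sample, and consider the scores of Lemma~\ref{lem:scores}.
  Set
  \begin{equation}\label{eq:Delta}
    \Delta:=\bigl\lceil\log(1+W)+2c_1\log t\bigr\rceil,
    \qquad
    R:=1+2^{\Delta}W.
  \end{equation}
  Notice that $R$ is bounded by a polynomial in $t$.

  \emph{The tree of a history.}
  For a history $H$ and an admissible block $u$ define
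  \[
    g_H(u):=\max_{u=u'u''}\bigl(k_H(u')+k_{(H,u')}(u'')\bigr)-\Delta,
  \]
  where the maximum is over all ways of cutting $u$ into two blocks
  ($g_H(u):=-\infty$ if $|u|=1$).
  Call $u$ a \emph{stop} for $H$ if $g_H(u)>k_H(u)$.
  Let $\TTT_H$ consist of $\Box$ and all admissible blocks none of whose proper prefixes is a stop.
  Its weights are
  \[
    f_H(\Box):=1,
    \qquad
    f_H(u):=2^{-\max\{k_H(u),\,g_H(u)\}}
    \quad(u\ne\Box),
  \]
  and the weights of its subtrees will be denoted $V_H$.

  Let us check that this tree is $R$-bounded.
  At the root, \eqref{eq:Kraft} gives the stronger inequality
  \begin{equation}\label{eq:root}
    V_H(\Box)\le1+W.
  \end{equation}
  A stop $u\in\TTT_H$ is a leaf, and so $V_H(u)=f_H(u)$.
  For any other block $u\in\TTT_H$ we have $f_H(u)=2^{-k_H(u)}$,
  and each proper extension $uv\in\TTT_H$ satisfies
  \[
    f_H(uv)\le2^{-g_H(uv)}\le2^{\Delta}f_H(u)\,2^{-k_{(H,u)}(v)}.
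  \]
  Summing over $v$ and using \eqref{eq:Kraft} for $(H,u)$, we get $V_H(u)\le Rf_H(u)$.

  A circuit representing $\TTT_H$ and $f_H$, with $H$ and the first sample built in,
  can be constructed in polynomial time.
  So there is a polynomial $s_2(t)$ such that, given also an $s_2(t)$-sample,
  Lemma~\ref{lem:tree} provides estimates $\tilde V_H(u)$ for all $H$ and all $u\in\TTT_H$.

  \emph{The predictor.}
  The predictor keeps a history $H$ and a string $u\in\TTT_H$ that is not a stop;
  the blocks of $H$ followed by $u$ spell the data seen so far.
  Initially both are empty.
  While $\|H\|+|u|<t$, it does the following.
  \begin{enumerate}
  \item
    Announce the probabilities
    \[
      \frac{\tilde V_H(uy)}{\tilde V_H(u0)+\tilde V_H(u1)},
      \qquad y\in\{0,1\}.
    \]
    (Both $u0$ and $u1$ are in $\TTT_H$.)
  \item
    Read the next bit $y$ and replace $u$ by $uy$.
  \item\label{it:restart}
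    If $u$ is now a stop for $H$,
    take the leftmost cut $u=u'u''$ attaining the maximum in the definition of $g_H(u)$,
    replace $H$ by $(H,u',u'')$, and replace $u$ by $\Box$.
  \end{enumerate}
  Each change of $H$ in step~\ref{it:restart} completes a \emph{phase}.

  The seed consists of two random lists, intended as the $s_1(t)$-sample and the $s_2(t)$-sample.
  We may assume $s_1(t),s_2(t)>t$,
  and then both lists are samples with probability at least $1-2^{-t}$.
  The running time is polynomial in $t$.
  (For other seeds we impose the same time limit and announce equal probabilities if a computation fails.)

  \emph{The loss.}
  Suppose that both lists are samples.
  As $V_H(u0)+V_H(u1)\le V_H(u)$, the probability announced for $y$ is at least
  \[
    \frac{1-1/(4t)}{1+1/(4t)}\,\frac{V_H(uy)}{V_H(u)}
    \ge
    \Bigl(1-\frac{1}{2t}\Bigr)\frac{V_H(uy)}{V_H(u)}.
  \]
  The product of at most $t$ factors $1-1/(2t)$ is at least $1/2$,
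  and so these factors add at most $1$ to the total loss.
  The remaining factors telescope within each phase.
  If a phase starts with the history $H$ and reads $u$,
  then, by \eqref{eq:root}, their contribution to the loss is
  \begin{equation}\label{eq:phase}
    -\log\frac{V_H(u)}{V_H(\Box)}\le-\log f_H(u)+\log(1+W).
  \end{equation}
  If the phase is completed, we have $-\log f_H(u)=g_H(u)$,
  and so, by \eqref{eq:Delta}, the right-hand side of \eqref{eq:phase} is at most
  \[
    k_H(u')+k_{(H,u')}(u'')-2c_1\log t.
  \]
  If the phase is unfinished and $u\ne\Box$, the right-hand side is $k_H(u)+\log(1+W)$.

  Now let $|\sigma|\le t$, and suppose that $p$ phases are completed while reading $\sigma$.
  Take the final history and append the final $u$ to it if $u\ne\Box$.
  This divides $\sigma$ into $m\le2p+1$ blocks $u_1,\ldots,u_m$.
  Adding up the contributions of the phases and applying \eqref{eq:chain}, we obtain
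  \begin{align*}
    \Loss_t(\sigma)
    &\le
    \sum_{j=1}^m k_{(u_1,\ldots,u_{j-1})}(u_j)-2pc_1\log t+\log(1+W)+1\\
    &\le
    \KM^t(\sigma)+2c_1\log t+\log(1+W)+1.
  \end{align*}
  The number of phases has cancelled out, and $W$ is polynomial in $t$.
  This proves \eqref{eq:universal}.
\end{proof}

\begin{remark}
  The threshold $\Delta$ enters the running time through $R$ but does not enter \eqref{eq:root}.
  This is why it can be chosen large enough to pay for a restart.
\end{remark}

\begin{remark}
  For each $j$, the strings at which the $j$th phase is completed form a prefix-free set.
  In the terminology of \cite{Vovk/Pavlovic:2017}, these sets are laws of nature,
  and together they form a strong prediction system.
  The current law says that no cut of the recent data reveals a large discrepancy in the scores.
  The predictor relies on this law until it is falsified and then adopts the next one.
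\end{remark}

\section{Mistakes and stochastic sources}
\label{sec:mistakes}

In this section we assume that a falsifier exists and fix a universal predictor, a value of $t$, and a good seed.
Our first corollary is a polynomial-time version
of the halving bound of Barzdin and Freivalds \cite{Barzdin/Freivalds:1972}.

\begin{corollary}\label{cor:mistakes}
  The rule that always guesses a bit of the largest announced probability
  makes at most $K^t(\sigma)+c\log t$ mistakes on any string $\sigma$ with $|\sigma|\le t$.
\end{corollary}

\begin{proof}
  Each mistake adds at least $1$ to $\Loss_t(\sigma)$, and $\KM^t\le K^t$.
\end{proof}

The coefficient of $K^t$ cannot be reduced even with unlimited computation.
Any guessing rule is wrong about every bit of some string $\sigma$ of length $n$,
and $K^t(\sigma)\le n+O(\log n)$ for $t$ polynomial in $n$.

The second corollary is a polynomial-time version of Solomonoff's theorem \cite{Solomonoff:1978}.
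We write $\KL$ for the Kullback--Leibler divergence, measured in bits.

\begin{corollary}\label{cor:Solomonoff}
  Suppose that $U$, given a program of length $k$ followed by independent fair bits,
  always prints at least $n$ bits within $t$ steps.
  Let $\mu$ be the distribution of the first $n$ printed bits $y_1,\ldots,y_n$.
  Then
  \[
    \sum_{i=1}^n
    \Expect_{\mu}
    \KL\bigl(\mu(\cdot\mid y_1\ldots y_{i-1})\bigm\|P_t(\cdot\mid y_1\ldots y_{i-1})\bigr)
    \le
    k+c\log t.
  \]
\end{corollary}

\begin{proof}
  For $\sigma\in\{0,1\}^n$ we have $M^t(\sigma)\ge2^{-k}\mu(\sigma)$.
  Hence $\log(\mu(\sigma)/P_t(\sigma))\le k+c\log t$ whenever $\mu(\sigma)>0$.
  Take the expectation and use the chain rule for $\KL$.
\end{proof}

The source may have a hidden state,
and we do not assume that its conditional probabilities are efficiently computable.

\section{Deterministic predictors and samplable distributions}
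\label{sec:deterministic}

An \emph{ensemble} is a sequence of probability distributions $\mu_n$ on $\{0,1\}^n$.
It is \emph{samplable} if $\mu_n$ is the output distribution of an algorithm
that tosses a fair coin and runs in time polynomial in $n$.
It is \emph{computable} if the distribution function of $\mu_n$, for the lexicographic order,
takes rational values and can be computed in time polynomial in $n$.
An ensemble $\nu$ \emph{dominates} $\mu$
if there is a polynomial $r$ such that $\mu_n(\sigma)\le r(n)\nu_n(\sigma)$ for all $n$ and all $\sigma\in\{0,1\}^n$.

Levin \cite{Levin:1986} based the theory of average-case complexity on computable distributions and domination.
Ben-David, Chor, Goldreich, and Luby \cite{Ben-David/etal:1992} extended the theory to samplable distributions
and showed that, if one-way functions exist,
some samplable distribution is not dominated by any computable one.
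If $\mathrm{P}=\mathrm{NP}$, domination follows from approximate counting.
We are not aware of an earlier necessary and sufficient condition.

The condition that we find involves the standard hypothesis used in derandomization:
\begin{enumerate}
\item[(E)]
  there are $\delta>0$ and a language decidable in time $2^{O(m)}$, $m$ being the input length,
  that requires circuits of size at least $2^{\delta m}$ for all sufficiently large $m$.
\end{enumerate}
Impagliazzo and Wigderson \cite{Impagliazzo/Wigderson:1997} proved that, under (E),
an $s$-sample can be constructed deterministically in time polynomial in $s$
(it is the list of all outputs of their generator).

\begin{theorem}\label{thm:deterministic}
  The following statements are equivalent:
  \begin{enumerate}
  \item[(a)]
    a falsifier exists and (E) holds;
  \item[(b)]
    a deterministic universal predictor exists;
  \item[(c)]
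    every samplable ensemble is dominated by a computable ensemble.
  \end{enumerate}
\end{theorem}

\begin{proof}
  To derive (b) from (a), construct the two samples of Section~\ref{sec:construction} deterministically.

  Suppose that (b) holds.
  A falsifier exists by Theorem~\ref{thm:main}.
  We obtain (E) by diagonalizing against the predictor, as in \cite{Klivans/etal:2013}.
  Let $n:=2^m$.
  For a suitable polynomial $t=t(n)\ge n$,
  the truth table $\sigma$ of any circuit with $m$ inputs and at most $2^{m/2}$ gates
  satisfies $K^t(\sigma)=O(m2^{m/2})$.
  Generate $\sigma\in\{0,1\}^n$ by always choosing a bit whose announced probability is at most $1/2$.
  This takes time $2^{O(m)}$, and $\Loss_t(\sigma)\ge n$ implies $K^t(\sigma)\ge n-c\log t$.
  These strings are therefore the truth tables of a language satisfying (E) with $\delta=1/2$.
  So (b) implies (a).

  Next let (b) hold and $\mu$ be samplable.
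  The sampler and the number $n$ can be described in $O(\log n)$ bits.
  Hence, for some polynomials $t=t(n)$ and $r$,
  we have $\mu_n(\sigma)\le r(n)M^t(\sigma)\le r(n)t^cP_t(\sigma)$ for all $\sigma\in\{0,1\}^n$.
  Let $\nu_n$ be $P_t$ restricted to $\{0,1\}^n$.
  Its distribution function at $\sigma$ equals
  \[
    P_t(\sigma)+\sum_{u:\,u1\sqsubseteq\sigma}P_t(u0),
  \]
  and so $\nu$ is computable.
  This proves (c).

  Finally, suppose that (c) holds.
  Let $\mu_t$ be the distribution of the output printed by $U$ in $t$ steps on a random input,
  padded with zeros to length $t$,
  and let a computable ensemble $\nu$ dominate $\mu$.
  Define $P_t(\sigma)$ as the $\nu_t$-probability of the set of extensions of $\sigma$.
  This set is a lexicographic interval, so that $P_t(\sigma)$ can be computed in polynomial time,
  and domination gives $M^t(\sigma)\le r(t)P_t(\sigma)$.
  The ratios $P_t(\sigma y)/P_t(\sigma)$, with $0/0:=1/2$, define a deterministic universal predictor.
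\end{proof}

\begin{corollary}\label{cor:average}
  If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$,
  then a deterministic universal predictor exists,
  and every samplable ensemble is dominated by a computable one.
\end{corollary}

\begin{proof}
  The assumption gives a falsifier by Remark~\ref{rem:status},
  and it implies (E) by a theorem of Buhrman, Fortnow, and Pavan \cite{Buhrman/etal:2005}.
\end{proof}

\section{Objects and general loss functions}
\label{sec:objects}

In \cite{Vovk/Pavlovic:2017} the data are observations $(x_1,y_1),\ldots,(x_n,y_n)$,
where the objects $x_i$ come from a fixed finite set, say $\{0,1\}^d$,
and only the binary labels $y_i$ are to be predicted.
The \emph{situation} $s_i$ consists of the first $i-1$ observations and $x_i$.
We now allow both objects and labels to be arbitrary.

Fix $d$, a finite set $\Gamma$ of \emph{actions},
and a loss function $\lambda:\Gamma\times\{0,1\}\to[0,1]\cap\mathbb{Q}$.
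For example, the actions may be prediction sets $\gamma\subseteq\{0,1\}$,
with a loss that charges both for the error $y\notin\gamma$ and for the size of $\gamma$.
For $k,n\le t$, a \emph{$(k,t)$-rule} is a map $F$ from situations with fewer than $n$ past observations to $\Gamma$
for which there is a program of length at most $k$ such that $U$,
given this program followed by a self-delimiting code of a situation $s$,
prints $F(s)$ and halts within $t$ steps.
Efficiently computable conformal predictors \cite{Vovk/etal:2022} are examples of such rules.

\begin{theorem}\label{thm:objects}
  Suppose that the equivalent statements of Theorem~\ref{thm:deterministic} hold, and let $\epsilon>0$.
  There are a constant $C$ and a deterministic polynomial-time algorithm that,
  given $1^t$ and the situation $s_i$, outputs a probability distribution $\alpha_i$ on $\Gamma$
  with the following property.
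  For all $k,n\le t$, all sequences of $n$ observations, and all $(k,t)$-rules $F$,
  \[
    \sum_{i=1}^n\sum_{\gamma\in\Gamma}\alpha_i(\gamma)\lambda(\gamma,y_i)
    \le
    \sum_{i=1}^n\lambda(F(s_i),y_i)+\epsilon n+6\sqrt{n(k+C\log t)}.
  \]
\end{theorem}

The algorithm thus competes with exponentially many rules without running any of them.

\begin{proof}
  Write the data as a string $\sigma$ of length $(d+1)n$, and set $J:=\lceil36(d+1)/\epsilon^2\rceil$.
  For a sufficiently large polynomial $r$, set $t_0:=r(t)$ and $t_{j+1}:=r(t_j)$ for $j<J$.
  As $J$ is a constant, all $t_j$ are polynomial in $t$.
  Let $P$ be a deterministic universal predictor,
  let $p_{j,i}$ be the distribution that $P_{t_j}$ announces for $y_i$,
  and let $\gamma_{j,i}$ be the first action minimizing the expected loss under $p_{j,i}$.
  Define $\alpha_i$ as the distribution of $\gamma_{j,i}$ for $j$ uniform in $\{0,\ldots,J-1\}$.
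  We need to bound the average over $j<J$ of the regrets
  \[
    R_j:=\sum_{i=1}^n g_{j,i}(y_i),
    \qquad
    g_{j,i}(y):=\lambda(\gamma_{j,i},y)-\lambda(F(s_i),y).
  \]

  The mean $\bar g_{j,i}$ of $g_{j,i}$ under $p_{j,i}$ lies in $[-1,0]$.
  Let $\theta\in[1/(4n),1/4]$ be a power of $2$.
  Define a distribution $Q_j$ on $\{0,1\}^{(d+1)n}$ that predicts the bits of objects as $P_{t_j}$ does
  and predicts the $i$th label by
  \[
    p_{j,i}(y)\bigl(1+\theta(g_{j,i}(y)-\bar g_{j,i})\bigr).
  \]
  Set $L_j:=-\ln P_{t_j}(\sigma)$.
  Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
  \[
    -\ln Q_j(\sigma)\le L_j-\theta R_j+4\theta^2n.
  \]

  The conditional probabilities of $Q_j$ are fractions that can be computed in time polynomial in $t_j$
  by a program of length $k+O(\log t)$.
  Using polynomially many fair bits for each output bit,
  we can therefore generate every string with at least half of its $Q_j$-probability.
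  For $r$ large enough, this gives $\KM^{t_{j+1}}(\sigma)\le-\log Q_j(\sigma)+k+O(\log t)$.
  By \eqref{eq:universal}, for some constant $C\ge1$,
  \[
    L_{j+1}\le L_j-\theta R_j+4\theta^2n+k+\tfrac{C}{2}\log t.
  \]
  In the same way, the uniform distribution gives $L_0\le(d+1)n+\frac{C}{2}\log t$.
  Summing over $j<J$ and using $L_J\ge0$, we obtain
  \[
    \frac1J\sum_{j<J}R_j\le\frac{B}{\theta}+4\theta n,
    \qquad
    B:=\frac{(d+1)n}{J}+k+C\log t.
  \]
  If $B\le n/4$, choose $\theta$ in the interval $\bigl(\frac14\sqrt{B/n},\frac12\sqrt{B/n}\bigr]$;
  the right-hand side is then at most $6\sqrt{nB}$.
  If $B>n/4$, the same bound follows from $R_j\le n$.
  It remains to notice that $6\sqrt{nB}\le\epsilon n+6\sqrt{n(k+C\log t)}$.
\end{proof}

\begin{remark}
  We cannot remove the term $\epsilon n$.
  Replacing it by $n^{1-\delta}$, for a constant $\delta>0$,
  would give a polynomial-time distribution-free PAC learner for Boolean circuits:
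  one spells out each example over several rounds and applies the usual online-to-batch conversion.
  Hirahara and Nanashima \cite{Hirahara/Nanashima:2021} constructed an oracle
  relative to which NP is easy on average and yet no such learner exists.
\end{remark}

\section{Conclusion}

We have shown that the loss bound of the universal mixture
can be attained in polynomial time, to within a logarithmic term and on every sequence,
exactly when compressibility can be falsified in polynomial time.
We have not decided whether this is the case.
A positive answer would rule out one-way functions,
and a negative answer would imply that NP is hard on average.

Our predictor is told a bound $t$ on the running time of its competitors and on the length of the data.
It would be interesting to have a version for infinite sequences,
in which the time allowed for the $i$th prediction grows with $i$ and the excess loss remains logarithmic.

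Another open question concerns weaker tests.
Suppose that a test is only required to pass the strings of length $N$ whose complexity is at most $N^{\delta}$.
Does it give a polynomial-time rule whose number of mistakes is polynomial in $K^t(\sigma)$ and $\log t$?
Our construction does not apply directly,
since the cost of a restart would no longer be logarithmic.

\end{document}
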